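\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\Sg}{\mathcal S}
\newcommand{\g}{\mathfrak g}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\co}{co}

\title{Periodic Control-Lyapunov Functions and Sliding-Free Stabilization of Generic Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a stabilizable continuous-time switched linear system can be stabilized by a memoryless switching law when every Filippov solution is taken into account. The question is answered for systems that satisfy the Lie algebra rank condition on projective space, an open and dense class when there are at least two subsystems. For these systems, stabilizability is equivalent to the existence of a time-periodic control-Lyapunov function that is smooth away from the origin. It is also equivalent to the existence of a time-periodic stabilizing switching law with unique solutions, a positive dwell time and no sliding motion. Every exponent above the optimal open-loop exponent is attained. Neither the time dependence nor the rank condition can be dropped. Static laws fail on an open set of stabilizable systems in dimension three, and a stabilizable system in dimension four has an exponentially divergent Filippov solution under every memoryless law, static or time-varying. Under the same rank condition, consequences are derived for homogeneous bilinear systems and for local exponential stabilization of switched nonlinear systems.
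\end{abstract}

\section{Introduction}
This paper concerns the gap between open-loop and closed-loop stabilization of switched systems in continuous time. Suppose that each initial state can be driven to the origin by some switching signal. We ask whether a memoryless switching law can achieve this for all of its Filippov solutions, and whether a smooth control-Lyapunov function (CLF) certifies it.

Most designs for switched linear systems (SLSs) start from a quadratic or piecewise quadratic CLF \cite{WPD98,HML08}. Lu and Zhang \cite{LZ1} unified these designs through piecewise smooth CLFs. Their theorems cover sliding motions on attractive surfaces and deliberately leave out those on nonattractive surfaces, which may be unstable. They named converse theorems for SLSs as the next problem. In \cite{LZ2} they showed that a stabilizable SLS has a CLF that is a minimum of finitely many quadratic forms.

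Three issues remain. Firstly, a nonsmooth CLF of this type does not control all Filippov solutions. Stability of all of them is tied to smooth Lyapunov functions \cite{CLS98}. Secondly, a stabilizable SLS need not have a convex CLF \cite{BS08} or a smooth homogeneous one \cite{BCV13}. Lastly, \cite{LZ2} also asserts that every stabilizable SLS has a static law under which all Filippov solutions are stable. With the definition given there (Definition~4), this implication is false, as Examples~\ref{ex:static} and~\ref{ex:barrier} below show. It is therefore unclear when unstable sliding motions can actually be removed by design.

We prove that they can be removed for almost all stabilizable SLSs, provided that the law may read a periodic clock. Assume the Lie algebra rank condition on projective space, and let $\lambda^*$ be the best exponent that open-loop signals can guarantee from every initial state. For each $\lambda>\lambda^*$ we construct a time-periodic CLF of rate $\lambda$ that is smooth for $x\ne0$, and even rational in $x$. We also construct a time-periodic switching law of rate $\lambda$ that has no sliding motion, attractive or not (Theorems~\ref{thm:rate} and~\ref{thm:equiv}). Both come from a smooth feedback for the convexified system, which can be chosen uniformly close to an open-loop periodic signal. The examples show that the conclusion fails without the clock, and fails without the rank condition. These are existence results, and we give no bound on the period or the dwell time.

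To our knowledge these conclusions are new, and the classical theory does not yield them. (i) Under the same accessibility assumption, the spectral theory of bilinear systems characterizes asymptotic null controllability \cite{CK95,CK00} and provides discontinuous or sampled feedback \cite{G96,W98}; see \cite{JM17} for related results on switched systems. (ii) For general asymptotically controllable systems, stabilization is known for sample-and-hold solutions \cite{CLSS97}, for Carath\'eodory solutions \cite{AB99}, and with hysteresis \cite{P05}. None of these results controls all Filippov solutions of a memoryless law. (iii) Coron's theorems on continuous periodic feedback \cite{C92,C95} are the closest in spirit. They require a controllable driftless system or a form of small-time local controllability. Here the origin cannot be reached in finite time, the inputs are bounded, and even the motion of the direction $x/\|x\|$ need not be controllable. We borrow from \cite{C92} the use of reference trajectories with controllable linearization. The main new ingredient is a nested family of cones that limits every trajectory to at most $n-1$ unfavorable periods.

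Section~2 gives the definitions and the two counterexamples. Section~3 constructs the feedback and the switching law and proves the converse theorems. Section~4 applies the results to an example and shows why linearity matters.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\co$ for the convex hull. Smooth means $C^\infty$. The projective space of $\R^n$ is $\PP$, and $[x]\in\PP$ is the line through $x\neq0$. The sine of the angle between two lines is a metric $\vartheta$ on $\PP$. For a subspace $L$, put $\rho_L(x)=\dist(x,L)/\|x\|$. If $L\ne\{0\}$, this is the $\vartheta$-distance from $[x]$ to the set of lines in $L$, so $\rho_L$ is $1$-Lipschitz on $\PP$.

\section{Problem Formulation}
Let $n\ge2$ and $\Q=\{1,\dots,M\}$. Consider
\begin{equation}\label{eq:nl}
\dot x=f_{\sigma(t)}(x),\qquad x\in\R^n,\quad \sigma(t)\in\Q,
\end{equation}
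where $\sigma$ is measurable and each $f_i$ is locally Lipschitz with $f_i(0)=0$. Unless stated otherwise, the system is the SLS
\begin{equation}\label{eq:sls}
\dot x=A_{\sigma(t)}x .
\end{equation}
Let $\Delta\subset\R^M$ be the probability simplex, $\Delta^\circ$ its relative interior, and $A(\alpha)=\sum_i\alpha_iA_i$. A \emph{relaxed trajectory} is a solution of $\dot x=A(\alpha(t))x$ with $\alpha(t)\in\Delta$ measurable. Fix $\kappa>0$ with $\|A_i\|\le\kappa$ for all $i$. Over a time $t$, the norm of a relaxed trajectory changes by a factor between $e^{-\kappa t}$ and $e^{\kappa t}$.

\begin{defn}[Stabilizability]
System \eqref{eq:sls} is \emph{stabilizable} if for every $z$ there is a signal $\sigma$ with $x(t;z,\sigma)\to0$. Its \emph{optimal exponent} is
\[
\lambda^*=\sup_{z\ne0}\ \inf_\sigma\ \limsup_{t\to\infty}\frac1t\log\|x(t;z,\sigma)\| .
\]
\end{defn}

\begin{defn}[Switching Law and Filippov Solution]
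A \emph{switching law} is a Borel map $\nu:\R\times\R^n\to\Q$. It is \emph{static} if it does not depend on $t$, and \emph{periodic} if it is periodic in $t$. Let $\Q_\nu(t,x)$ be the set of $i$ such that $\{y:\nu(t,y)=i\}$ meets every neighborhood of $x$ in a set of positive measure. A \emph{Filippov solution} \cite{F88} is a locally absolutely continuous function with
\[
\dot x(t)\in\co\{f_i(x(t)):i\in\Q_\nu(t,x(t))\}\quad\text{for almost all }t .
\]
\end{defn}

\begin{defn}[Rate and Sliding-Free Law]
A law has \emph{rate} $\lambda$ if there is $C$ such that all Filippov solutions satisfy
\begin{equation}\label{eq:rate}
\|x(t)\|\le Ce^{\lambda(t-s)}\|x(s)\|,\qquad t\ge s .
\end{equation}
It is \emph{sliding-free} if there is $\tau_0>0$ with the following property. From each initial time and state there is exactly one forward Filippov solution. It solves the system with the signal $\sigma(t)=\nu(t,x(t))$, and this signal is piecewise constant with consecutive switches at least $\tau_0$ apart.
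\end{defn}

The next two lemmas are standard. We include their short proofs.

\begin{lem}\label{lem:basic}
i) System \eqref{eq:sls} is stabilizable if and only if $\lambda^*<0$. This property persists under small perturbations of the matrices.

ii) Suppose that for some $C$ every $z$ has a relaxed trajectory with $\|x(t)\|\le Ce^{\lambda t}\|z\|$ for $t\ge0$. Then $\lambda^*\le\lambda$.
\end{lem}
\begin{proof}
i) If the system is stabilizable, compactness gives finitely many signals of finite duration such that each unit vector is sent by one of them to a vector of norm less than $1/2$. This persists under perturbation, and concatenating the signals gives $\lambda^*<0$. The converse is clear.

ii) On a bounded interval, relaxed trajectories are uniform limits of switched trajectories. Hence, for each $T>0$ and $z$, some signal gives $\|x(T)\|\le2Ce^{\lambda T}\|z\|$. Concatenation gives $\lambda^*\le\lambda+T^{-1}\log(2C)$. Let $T\to\infty$.
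\end{proof}

\begin{lem}\label{lem:moll}
Let the $f_i$ be globally Lipschitz and let $\nu$ be a switching law. Let $\alpha^k_i(t,\cdot)$ be the convolution of the indicator of $\{\nu(t,\cdot)=i\}$ with a smooth probability density supported in the ball of radius $1/k$. Solutions of
\begin{equation}\label{eq:moll}
\dot x=\textstyle\sum_i\alpha_i^k(t,x)f_i(x)
\end{equation}
are unique, global and continuous in the initial state. If $x^k$ solves \eqref{eq:moll} and $x^k(0)$ is bounded as $k\to\infty$, then a subsequence converges locally uniformly to a Filippov solution.
\end{lem}
\begin{proof}
The right side is measurable in $t$, locally Lipschitz in $x$ uniformly in $t$, and of linear growth. This gives the first claim. Along a subsequence, $x^k\to x$ locally uniformly, and $a^k(t)=\alpha^k(t,x^k(t))$ converges weak-$*$ to a function $a(t)\in\Delta$. Then $\dot x=\sum_ia_if_i(x)$. If $i\notin\Q_\nu(t,x(t))$, then $a_i^k(t)=0$ for large $k$. Since $a_i\le\limsup_ka_i^k$ almost everywhere by Fatou's lemma, $x$ is a Filippov solution.
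\end{proof}

The first example shows that static laws are insufficient. Its proof is the classical index argument \cite{KZ84}, which was adapted to Filippov solutions in \cite{CR94,R94}.

\begin{exmp}[Failure of Static Laws]\label{ex:static}
Let
\[
A_1=\begin{bmatrix}1&0&0\\0&1&-3\\0&3&-2\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&0&-3\\0&1&0\\3&0&-2\end{bmatrix}.
\]
Subsystem 2 has a stable focus in the coordinates $(x_1,x_3)$, so it brings $x_1$ to zero in finite time. Subsystem 1 then keeps $x_1=0$ and has a stable focus in $(x_2,x_3)$. Thus the system is stabilizable. On the other hand,
\begin{equation}\label{eq:det}
\det A(\alpha)=9(\alpha_1^2+\alpha_2^2)-2>0\qquad\text{for all }\alpha\in\Delta .
\end{equation}

Suppose that a static law makes the origin locally asymptotically stable for all Filippov solutions. Take a small $r>0$. By stability and compactness of the solution set \cite{F88}, there is $T>0$ such that all Filippov solutions with $\|x(0)\|=r$ have $\|x(T)\|\le r/2$. Let $\phi^k_t$ be the flow of \eqref{eq:moll}. By Lemma~\ref{lem:moll}, $\|\phi_T^k(z)\|<r$ for all $\|z\|=r$ when $k$ is large.

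For large $k$ we also have $\phi^k_t(z)\ne z$ whenever $\|z\|=r$ and $0<t\le T$. Otherwise there are return times $t_k$ along a subsequence, and we may assume that they converge. A positive limit gives a nonzero periodic Filippov solution. A zero limit gives, by averaging the velocity over $[0,t_k]$, an equation $A(\alpha)z=0$ with $\|z\|=r$, contrary to \eqref{eq:det}.

Hence $(\phi_t^k(z)-z)/t$ is a homotopy without zeros on the sphere $\|z\|=r$. It joins $A(\alpha^k(z))z$ to $(\phi^k_T(z)-z)/T$. Straight-line homotopies without zeros join the first map to $A_1z$ and the second to $-z$. These have degrees $+1$ and $-1$, a contradiction. Stabilizability and the positivity in \eqref{eq:det} are open conditions, so the conclusion holds for all nearby pairs of matrices.
\end{exmp}

The second example shows that time dependence does not always help.

\begin{exmp}[Failure of All Switching Laws]\label{ex:barrier}
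Let $A_1=\operatorname{diag}(-3,-1,-1,1)$, and let $A_2,A_3$ be the matrices
\[
\begin{bmatrix}5&0&0&0\\u&7&0&0\\u&0&-3&0\\0&u&u&-1\end{bmatrix},\qquad u=\pm1 .
\]
We first check stabilizability. If $x_1=x_2=0$, subsystem 2 drives the state to zero. In general, the subsystem with sign $u$ gives
\[
e^{-7t}x(t)\to\big(x_2(0)+\tfrac u2x_1(0)\big)\,[\,0,\ 1,\ 0,\ u/8\,]^T .
\]
If $(x_1,x_2)\neq0$, choose $u$ so that the coefficient is nonzero, and wait until $|x_2|>|x_1|$ and $ux_2x_4>0$. Then use the sign $-u$. The new coefficient has the sign of $x_2$, so $x_4$ eventually changes sign. When $x_4=0$, switch to subsystem 1 for good. The state then tends to zero.

Now let $\nu$ be any switching law. For $x_1>0$ put $w=x_2/x_1$ and $q=x_1x_4-x_2x_3$. We have $\dot q=-2q$ in subsystem 1 and $\dot q=4q$ in the other two. It follows that every relaxed trajectory with $x_1(0)>0$ satisfies
\[
|\dot w-2w|\le1,\qquad \frac{d}{dt}\,\frac{q^4}{x_1^3}=\frac{q^4}{x_1^3}.
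\]
Fix $c>0$ and solve \eqref{eq:moll} from $c[1,w_0,0,1]^T$ with $w_0\in[-1,1]$. Consider the set of $w_0$ for which $w(t)>1$ at some time, and the set for which $w(t)<-1$ at some time. They are relatively open and disjoint, and they contain $1$ and $-1$ respectively. Some $w_0$ therefore lies in neither, as in Wa\.zewski's principle. By Lemma~\ref{lem:moll}, there is a Filippov solution from this segment with $|w(t)|\le1$ for all $t\ge0$. Along it,
\[
c^5e^t=\frac{q^4}{x_1^3}=x_1(x_4-wx_3)^4\le4\|x\|^5 .
\]
So every switching law has exponentially divergent Filippov solutions that start arbitrarily close to the origin.
\end{exmp}

The matrices in Example~\ref{ex:barrier} are triangular. To exclude such degeneracy, let $\g$ be the Lie algebra generated by $A_1,\dots,A_M$. The \emph{rank condition} is
\begin{equation}\label{eq:R}
\g x+\R x=\R^n\qquad\text{for all }x\ne0 . \tag{R}
\end{equation}
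This is the usual accessibility assumption for bilinear systems \cite{CK00}. It is an open condition, by compactness of the sphere. For $M\ge2$ it holds outside a proper algebraic set of tuples. Indeed, $\mathfrak{sl}_n(\R)$ is generated by two elements \cite{K51}, so the traceless parts of the $A_i$ generate it on a nonempty Zariski open set.

\begin{prob}
Under \eqref{eq:R}, find for each $\lambda>\lambda^*$ a sliding-free periodic switching law of rate $\lambda$, and a smooth CLF that certifies this rate.
\end{prob}

\section{A Periodic Control-Lyapunov Function Framework}
We first reduce the existence of a CLF to that of a smooth feedback for the convexified system. We then construct this feedback, convert it into a switching law, and state the main theorems.

\subsection{Periodic Control-Lyapunov Function}

\begin{defn}[Periodic CLF]
A \emph{periodic CLF of rate $\lambda$} is a function $V(t,x)$ that is periodic in $t$, is smooth and positive for $x\neq0$, satisfies $V(t,cx)=c^2V(t,x)$ for all $c\in\R$, and satisfies
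\begin{equation}\label{eq:clf}
\partial_tV(t,x)+\min_{i\in\Q}\langle\nabla_xV(t,x),A_ix\rangle<2\lambda V(t,x),\qquad x\ne0 .
\end{equation}
It is \emph{rational} if $V=P(t,x)/\|x\|^{2k}$, where $P$ is a form of degree $2k+2$ in $x$ whose coefficients are trigonometric polynomials in $t$.
\end{defn}

\begin{defn}[Relaxed Feedback]
A \emph{relaxed feedback} is a map $\alpha(t,x)\in\Delta$, defined for $x\ne0$, with $\alpha(t,cx)=\alpha(t,x)$ for all $c\neq0$. It is required to be measurable in $t$ and Lipschitz on the unit sphere, uniformly in $t$. Its \emph{depth} is $\sup_{t,x,x'}\|\alpha(t,x)-\alpha(t,x')\|$. If it is defined for $t\in[0,T]$, its \emph{end map} is $x(0)\mapsto x(T)$ for the equation $\dot x=A(\alpha(t,x))x$. If it is defined for all $t$ and the solutions satisfy \eqref{eq:rate}, it has \emph{rate} $\lambda$.
\end{defn}

The closed-loop field of a relaxed feedback is globally Lipschitz in $x$, and end maps commute with scalar multiplication. Open-loop signals are feedbacks of depth zero. Concatenation composes end maps and preserves any bound on the depth.

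\begin{lem}\label{lem:clf}
i) If $V$ is a periodic CLF of rate $\lambda$, the law that selects the least index attaining the minimum in \eqref{eq:clf} has rate $\lambda$.

ii) If a smooth periodic relaxed feedback has rate $\lambda'<\lambda$, there is a rational periodic CLF of rate $\lambda$.
\end{lem}
\begin{proof}
i) By continuity, every $i\in\Q_\nu(t,x)$ attains the minimum at $(t,x)$. So $\dot V\le2\lambda V$ along all nonzero Filippov solutions, and $V$ is comparable to $\|x\|^2$.

ii) Let $\phi(s;t,x)$ be the closed-loop flow, and put $V_0(t,x)=\int_0^Se^{-2\lambda s}\|\phi(t+s;t,x)\|^2ds$. This function is periodic and homogeneous, and it is smooth and positive for $x\ne0$. Along the closed loop,
\[
\dot V_0=2\lambda V_0+e^{-2\lambda S}\|x(t+S)\|^2-\|x(t)\|^2<2\lambda V_0
\]
if $S$ is large. A minimum is at most a convex combination, so \eqref{eq:clf} holds.

To obtain a rational function we argue as in \cite{AE20}. Approximate $V_0$ in $C^1$, on the product of the time circle and the unit sphere, by a polynomial. Take its even part in $x$, and make it homogeneous of degree two with powers of $\|x\|^2$. Positivity and the strict inequality \eqref{eq:clf} persist by compactness.
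\end{proof}

\subsection{Feedback Construction}
The aim of this subsection is the following result.

\begin{prop}\label{prop:main}
Assume \eqref{eq:R}. For every $\lambda>\lambda^*$ and $\epsilon>0$ there is a smooth periodic relaxed feedback with values in $\Delta^\circ$, depth at most $\epsilon$ and rate $\lambda$.
\end{prop}

Most of the period will be a fixed signal that is nearly optimal for one direction. A continuous feedback cannot first bring all states near that direction, because its end map is a homeomorphism of $\PP$. We therefore allow some periods to be unfavorable. We keep track of a flag of subspaces, and arrange that each unfavorable period moves the state close to a smaller subspace of the flag.

If $A_i=A+c_iI$ for all $i$, then $\lambda^*$ is the spectral abscissa of the $A_i$ with the least $c_i$. A constant $\alpha\in\Delta^\circ$ close to that vertex proves the proposition. For the rest of this subsection we exclude this case, assume \eqref{eq:R}, and fix $\epsilon>0$. The first lemma is a form of strong accessibility \cite{SJ72}.

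\begin{lem}[Reference Signal]\label{lem:ref}
There is a piecewise constant signal $\bar\alpha:[0,\tau]\to\Delta^\circ$, with transition matrix $G(t)$, such that the matrices $B_i(t)=G(t)^{-1}(A_i-A_M)G(t)$ satisfy
\begin{equation}\label{eq:span}
\spn\{B_i(t)x:\ i<M,\ 0\le t\le\tau\}+\R x=\R^n\qquad\text{for all }x\neq0 .
\end{equation}
\end{lem}
\begin{proof}
Let $\g_0$ be the ideal of $\g$ generated by the differences $A_i-A_M$. Then $\g=\g_0+\R A_M$. The connected matrix group with Lie algebra $\g$ preserves $\g_0$ under conjugation. By \eqref{eq:R} its orbits on the unit sphere are open, so it acts transitively there. Hence $\dim(\g_0x+\R x)$ does not depend on $x\ne0$, and it equals $n$ or $n-1$.

Suppose that it equals $n-1$. If $n=2$, every nonzero vector is an eigenvector of every $A_i-A_M$, which is the excluded case. Let $n\ge3$. Define a linear functional $\chi$ on $\g$ by $\chi|_{\g_0}=0$ and $\chi(A_M)=1$. It vanishes on brackets. Let $X_B$ be the vector field induced on the sphere by $B\in\g$. These fields span each tangent space, and $A_Mx\notin\g_0x+\R x$. So the formula $\omega(X_B)=\chi(B)$ defines a smooth one-form without zeros. It is closed, because $d\omega(X_B,X_{B'})=\pm\chi([B,B'])=0$. The sphere is simply connected, so $\omega$ is the differential of a function. That function has a maximum, a contradiction. Thus $\g_0x+\R x=\R^n$ for all $x\ne0$.

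Choose $\bar\alpha$ and $\tau$ so that the matrix space $\mathfrak b=\spn\{B_i(t)\}$ has the largest possible dimension. Append constant pieces $\alpha^1,\dots,\alpha^k\in\Delta^\circ$ of durations $s_1,\dots,s_k\ge0$, with total transition matrix $E$. By maximality,
\[
E^{-1}(A_i-A_M)E\in G(\tau)\,\mathfrak b\,G(\tau)^{-1}.
\]
Differentiating in $s_1,\dots,s_k$ at zero shows that the space on the right contains all the matrices $\ad A(\alpha^1)\cdots\ad A(\alpha^k)(A_i-A_M)$, $k\ge0$. These span $\g_0$. Hence $\mathfrak b\supseteq\g_0$, which gives \eqref{eq:span}.
\end{proof}

For $v\in\R^{M-1}$, apply the input $\bar\alpha(t)+(v_1,\dots,v_{M-1},-\sum_iv_i)$. In the coordinates $y=G(t)^{-1}x$ the system becomes
\begin{equation}\label{eq:frame}
\dot y=\textstyle\sum_{i<M}v_iB_i(t)y .
\end{equation}
Fix $\epsilon_0>0$ so small that any feedback with $\|v\|\le\epsilon_0$ gives values in $\Delta$ and depth at most $\epsilon$. \emph{All feedbacks in the rest of this subsection have depth at most $\epsilon$.} Write $G=G(\tau)$. A feedback \emph{realizes} an invertible matrix $U$ if its end map $\Phi$ satisfies $[\Phi(x)]=[Ux]$ for all $x\neq0$. The next lemma is an elementary local analogue of the realization of diffeomorphisms by feedback \cite{AC09}.

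\begin{lem}\label{lem:real}
There is an open neighborhood $\U$ of $G$ in $GL_n(\R)$ such that every matrix in $\U$ is realized by a feedback of duration $\tau$.
\end{lem}
\begin{proof}
A tangent vector of $\PP$ is a pair $\pm(y,w)$ with $\|y\|=1$ and $w\perp y$. Solve \eqref{eq:frame} from $y$ with the open-loop input $v_i(t)=\langle B_i(t)y,w\rangle$. Let $Y_t(y,w)\in\PP$ be the direction of the solution at time $t$. Neither the input nor $Y_t$ depends on the common sign of $(y,w)$. We have $Y_t(y,0)=[y]$. The derivative of $Y_\tau$ in $w$ at $w=0$ is the symmetric operator on $y^\perp$ with quadratic form
\[
w\mapsto\sum_{i<M}\int_0^\tau\langle B_i(t)y,w\rangle^2dt .
\]
It is positive definite by \eqref{eq:span}. By the inverse function theorem and compactness, $(y,w)\mapsto([y],Y_\tau(y,w))$ is a diffeomorphism from a neighborhood of the zero section of $T\PP$ onto a neighborhood of the diagonal of $\PP\times\PP$.

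For a matrix $E$ near $I$, we can therefore solve $Y_\tau(y,w_E(y))=[Ey]$. The vector field $w_E$ on $\PP$ is smooth jointly in $E$ and the base point, and $w_I=0$. For $E$ close to $I$ the inputs are bounded by $\epsilon_0$. Moreover, the maps $\psi_t([y])=Y_t(y,w_E(y))$ are $C^1$-close to the identity, uniformly in $t$, so they are diffeomorphisms of $\PP$. At time $t$ and direction $\xi$, apply the input assigned to the initial direction $\psi_t^{-1}(\xi)$. This is a relaxed feedback whose solutions are the trajectories just constructed. It realizes $GE$.
\end{proof}

A feedback of small depth can still have a large derivative. This allows an arbitrarily strong contraction toward a subspace in the fixed time $\tau$. The gain used below is the classical Gramian gain of finite-horizon linear control.

\begin{lem}[Contraction toward a Subspace]\label{lem:gain}
Let $L$ be a nonzero proper subspace and let $\eta,R>0$. There are $r\in(0,R)$, $C>0$, and a feedback of duration $\tau$ with end map $G\circ\Psi$, such that:
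\begin{enumerate}
\item[i)] $\Psi(x)=x$ if $\rho_L(x)\ge R$, and $\Psi$ maps $\{\rho_L<R\}$ into itself;
\item[ii)] if $\rho_L(x)\le r$, then $\rho_L(\Psi(x))\le\eta\rho_L(x)$ and $\vartheta([\Psi(x)],[x])\le C\rho_L(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $y=\ell+z$ with $\ell\in L$ and $z\in L^\perp$. Let $b(t,\ell):\R^{M-1}\to L^\perp$ have as columns the orthogonal projections of the vectors $B_i(t)\ell$. Put $W(t,\ell)=\int_t^\tau b(s,\ell)b(s,\ell)^Tds$. By \eqref{eq:span} and compactness, there is $w_0>0$ such that $W(0,\ell)\succeq w_0I$ on $L^\perp$ for all unit $\ell\in L$. With $\gamma=\eta w_0/2$, define
\[
v(t,y)=-\chi(\rho_L(y))\,b(t,\ell)^T\big(\gamma\|\ell\|^2I+W(t,\ell)\big)^{-1}z .
\]
Here $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$ and vanishes on $[R',1]$, and $v=0$ where the cutoff vanishes. Choose $R'<\min\{R,1/2\}$ so small that $\|v\|\le\epsilon_0$. The feedback is smooth in $y\neq0$ and invariant under nonzero scalings. Let $\Psi$ be the time-$\tau$ map of \eqref{eq:frame}. It is a diffeomorphism of $\R^n\setminus\{0\}$ that fixes the points of $L$ and of $\{\rho_L\ge R\}$. This proves i).

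Linearize at a unit vector $\ell\in L$. The $L^\perp$ component obeys $\dot z=-bb^T(\gamma I+W)^{-1}z$. Since $\dot W=-bb^T$, its solution is
\[
z(t)=(\gamma I+W(t,\ell))(\gamma I+W(0,\ell))^{-1}z(0).
\]
As $W(\tau,\ell)=0$, we get $\|z(\tau)\|\le(\eta/2)\|z(0)\|$. By Taylor's formula, $\Psi(\ell+z)=\ell+O(\|z\|)$, and the $L^\perp$ component of $\Psi(\ell+z)$ has norm at most $(\eta/2)\|z\|+O(\|z\|^2)$. Both estimates are uniform over unit $\ell\in L$. They give ii) for small $r$.
\end{proof}

We now choose the flag. Let $\Sg$ be the semigroup generated by $\U$. Each of its elements is realized by a feedback. Since $G\in\U$, the set $\Sg G$ is an open semigroup. By density, it contains a matrix that is diagonalizable over $\mathbb C$ and whose eigenvalues have arguments in $\pi\mathbb Q$. A power of this matrix is diagonalizable with positive eigenvalues, and a small perturbation makes them distinct. So there is a matrix
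\[
D=D'G,\qquad D'\in\Sg,
\]
with distinct positive eigenvalues. Fix a realization of $D'$, and let $\tau_1$ be its duration plus $\tau$.

Let $e_1,\dots,e_n$ be eigenvectors of $D$, in decreasing order of the eigenvalues. For the rest of this subsection, use the inner product on $\R^n$ that makes them orthonormal, and adjust $\kappa$ accordingly. This does not affect rates or realizations, and Lemma~\ref{lem:gain} holds for any inner product. Put $L_d=\spn\{e_1,\dots,e_d\}$ and $\rho_d=\rho_{L_d}$. Then
\begin{equation}\label{eq:mono}
\rho_1\ge\rho_2\ge\dots\ge\rho_n=0,\qquad \rho_d(Dx)\le\rho_d(x).
\end{equation}

\begin{lem}[Contraction toward the Flag]\label{lem:flag}
For every $\eta\in(0,1)$ there are $r,C>0$ with the following property. For each integer $j\ge1$, there is a feedback of duration $(n-1)j\tau_1$ whose end map $H_j$ satisfies
\[
\rho_d(x)\le r\ \Longrightarrow\ \rho_d(H_j(x))\le C\eta^j,\qquad d=1,\dots,n .
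\]
\end{lem}
\begin{proof}
Put $r_n=1$. For $d=n-1,\dots,1$ in turn, apply Lemma~\ref{lem:gain} with $L=L_d$ and $R=r_{d+1}$. This gives $\Psi_d$, $C_d$ and $r_d<r_{d+1}$. Follow this feedback by the realization of $D'$. The resulting end map $F_d$ satisfies $[F_d(x)]=[D\Psi_d(x)]$. Set
\[
H_j=F_{n-1}^j\circ\dots\circ F_1^j,\qquad r=r_1 .
\]
The case $d=n$ is trivial. Fix $d<n$ and a point with $\rho_d\le r\le r_d$. We follow this point through the factors $F_c^j$, using \eqref{eq:mono} at each step.

If $c<d$, then $\Psi_c$ either fixes the current point or sends it into $\{\rho_c<r_{c+1}\}\subseteq\{\rho_d\le r_d\}$. So the bound $\rho_d\le r_d$ is preserved.

The factor $F_d^j$ then gives $\rho_d\le\eta^j$.

Let $c>d$, and let $a$ be the value of $\rho_d$ just before $F_c^j$ is applied. At that moment $\rho_c\le a$. If $a\le r_c$, then $\rho_c\le\eta^ka$ after $k$ applications of $F_c$, and the next application increases $\rho_d$ by at most $C_c\eta^ka$. So $\rho_d\le(1+C_c/(1-\eta))a$ after $F_c^j$. If $a>r_c$, then trivially $\rho_d\le1\le a/r_c$ afterwards. In both cases $\rho_d$ is multiplied by at most a constant independent of $j$.
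\end{proof}

The last lemma returns finitely many arbitrary subspaces to the flag. Its constants do not depend on the subspaces.

\begin{lem}[Reset]\label{lem:reset}
For every $r>0$ there are $\delta\in(0,1)$ and $\tau_2>0$ with the following property. For any list $\mathcal K$ of at most $2n$ nonzero subspaces, there is a feedback of duration at most $\tau_2$ whose end map $F$ satisfies
\[
K\in\mathcal K,\quad\rho_K(x)\le\delta\ \Longrightarrow\ \rho_{\dim K}(F(x))\le r .
\]
\end{lem}
\begin{proof}
Fix a list. Choose $U\in\U$ such that $UK\cap L_{\dim K}^\perp=\{0\}$ for all $K\in\mathcal K$. This is possible because each condition says that a nonzero polynomial in $U$ does not vanish. By the ordering of the eigenvalues of $D$, we have $\rho_{\dim K}(D^kUx)\to0$ as $k\to\infty$, uniformly over unit vectors $x\in K$. Fix $k$ such that all these quantities are less than $r$, and realize $D^kU\in\Sg$. By continuity, this one feedback works, with some $\delta>0$, for all lists in a neighborhood of $\mathcal K$. The space of lists is a finite union of products of Grassmannians, so it is compact. A finite subcover gives uniform $\delta$ and $\tau_2$.
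\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: the parameters.} Fix $\lambda^*<\lambda_1<\lambda_2<\lambda$. Choose a signal $\sigma$ with $\|x(t;e_1,\sigma)\|\le e^{\lambda_1t}$ for all large $t$. Choose $m>0$ with
\begin{equation}\label{eq:m}
(\kappa+|\lambda_2|)(n-1)\tau_1<(\lambda_2-\lambda_1)m .
\end{equation}
Apply Lemma~\ref{lem:flag} with $\eta=e^{-3\kappa m}$ to obtain $r$ and $C$. Apply Lemma~\ref{lem:reset} with this $r$ to obtain $\delta$ and $\tau_2$. None of these constants depends on $j$.

Put $T_1=mj$, and let $\Gamma$ be the transition matrix of $\sigma$ over $[0,T_1]$. By \eqref{eq:m}, we can fix $j$ so large that
\begin{gather}
\|\Gamma e_1\|\le e^{\lambda_1T_1},\qquad C\eta^j\le\delta e^{-2\kappa T_1},\label{eq:j1}\\
(\kappa+|\lambda_2|)\big((n-1)j\tau_1+\tau_2\big)+\log(2/\delta)\le(\lambda_2-\lambda_1)T_1.\label{eq:j2}
\end{gather}

\emph{Step 2: one period.} Define
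\[
K_d=\Gamma L_d,\qquad K_d'=\Gamma\spn\{e_2,\dots,e_d\},\qquad d=1,\dots,n .
\]
These subspaces have dimensions $d$ and $d-1$, with $K_1'=\{0\}$. Let $F$ be given by Lemma~\ref{lem:reset} for the list of the nonzero ones. One period consists of the feedback of Lemma~\ref{lem:flag}, then the signal $\sigma$ for time $T_1$, then the reset. Its end map is
\[
\Phi=F\circ\Gamma\circ H_j .
\]
Its length is $T=T_1+T_0$, where $T_0\le(n-1)j\tau_1+\tau_2$.

\emph{Step 3: descent along the flag.} Put $N_d=\{x\ne0:\rho_d(x)\le r\}$ for $1\le d\le n$, and $N_0=\emptyset$. Note that $N_n=\R^n\setminus\{0\}$. We claim that for $x\in N_d$,
\begin{equation}\label{eq:claim}
\Phi(x)\in N_d,\quad\text{and}\quad\Big(\|\Phi(x)\|\le e^{\lambda_2T}\|x\|\ \text{ or }\ \Phi(x)\in N_{d-1}\Big).
\end{equation}
Let $y=H_j(x)/\|H_j(x)\|$. Write $y=y_1e_1+y'+y''$ with $y'\in\spn\{e_2,\dots,e_d\}$ and $y''\perp L_d$. Lemma~\ref{lem:flag} and \eqref{eq:j1} give $\|y''\|\le\delta e^{-2\kappa T_1}$. Since $\|\Gamma^{\pm1}\|\le e^{\kappa T_1}$,
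\[
\|\Gamma y''\|\le\delta e^{-\kappa T_1}\le\delta\min\{\|\Gamma y\|,\|\Gamma e_1\|\}.
\]
Hence $\rho_{K_d}(\Gamma y)\le\delta$, and the reset gives $\Phi(x)\in N_d$. We also obtain
\begin{equation}\label{eq:drop}
\dist(\Gamma y,K_d')\le\|\Gamma e_1\|+\|\Gamma y''\|\le2\|\Gamma e_1\| .
\end{equation}
If $\|\Gamma y\|\le(2/\delta)\|\Gamma e_1\|$, then \eqref{eq:j1} and \eqref{eq:j2} give
\[
\|\Phi(x)\|\le e^{\kappa T_0}(2/\delta)e^{\lambda_1T_1}\|x\|\le e^{\lambda_2T}\|x\| .
\]
Otherwise \eqref{eq:drop} gives $\rho_{K'_d}(\Gamma y)<\delta<1$. This forces $d\ge2$, and the reset gives $\Phi(x)\in N_{d-1}$. The claim is proved.

By \eqref{eq:claim}, the least $d$ with $\Phi^k(x)\in N_d$ is nonincreasing in $k$. It decreases in every period in which the norm is multiplied by more than $e^{\lambda_2T}$. So there are at most $n-1$ such periods, and in each of them the factor is at most $e^{\kappa T}$. Therefore
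\begin{equation}\label{eq:iter}
\|\Phi^k(x)\|\le e^{(n-1)(\kappa+|\lambda_2|)T}\,e^{k\lambda_2T}\|x\|\qquad\text{for all }x\ne0,\ k\ge0 .
\end{equation}

\emph{Step 4: smoothing.} Extend the feedback $T$-periodically. By \eqref{eq:iter}, fix $k$ with $\max_{\|x\|=1}\|\Phi^k(x)\|<e^{k\lambda T}$. Average $\alpha(t-s,Ox)$ against a smooth probability density on $\R\times SO(n)$ concentrated near $(s,O)=(0,I)$. Then mix the result with a small multiple of the barycenter of $\Delta$. This gives a smooth $T$-periodic relaxed feedback with values in $\Delta^\circ$, and it increases neither the depth nor the Lipschitz constant. These feedbacks approximate $\alpha$ in $L^1$ in time, with respect to the supremum norm on the sphere. By Gronwall's inequality, the strict bound at time $kT$ persists for a close enough approximation. Iterating that bound gives rate $\lambda$.
\end{proof}

\subsection{Switching Law Construction}
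We convert a smooth relaxed feedback into a switching law by the classical device of pulse-width modulation. Let $\alpha$ be smooth and $T$-periodic, with values in $\Delta^\circ$. Put $\beta_0=0$, $\beta_i=\alpha_1+\dots+\alpha_i$, and $h=T/N$ for a positive integer $N$. Define $\nu(t,0)=1$ and, for $x\neq0$,
\begin{equation}\label{eq:pwm}
\nu(t,x)=i\quad\text{if}\quad\beta_{i-1}(t,x)\le t/h-\lfloor t/h\rfloor<\beta_i(t,x).
\end{equation}
This law is $T$-periodic. It uses only the current time and state.

\begin{lem}\label{lem:pwm}
Suppose that $\alpha$ has rate $\lambda'<\lambda$. For all large $N$, the law \eqref{eq:pwm} is sliding-free and has rate $\lambda$ for system \eqref{eq:sls}. If $\lambda<0$ and $f_i(x)=A_ix+o(\|x\|)$ as $x\to0$, the same conclusions hold for the solutions of \eqref{eq:nl} that start sufficiently close to the origin.
\end{lem}
\begin{proof}
Work in a ball where $\|f_i(x)-A_ix\|\le\zeta\|x\|$, with $\zeta\le1$. In the linear case take $\zeta=0$ and the whole space. Every Filippov solution there satisfies $\|\dot x\|\le(\kappa+1)\|x\|$, so it is either identically zero or never zero. Consider a nonzero solution. By homogeneity, $t\mapsto\beta_i(t,x(t))$ has a Lipschitz constant $K$ that does not depend on $h$ or on the solution. Also $\alpha_i\ge c$ for some $c>0$, by compactness.

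Suppose that $2Kh\le1$. On an interval $[kh,(k+1)h]$, the function
\[
p_i(t)=t/h-k-\beta_i(t,x(t))
\]
has slope between $1/(2h)$ and $3/(2h)$. It is nonpositive at the left end and nonnegative at the right end, so it has exactly one zero $t_i$. We have $t_0=kh$ and $t_M=(k+1)h$. Since $p_i(t_{i-1})\le-c$, we get $t_i-t_{i-1}\ge2ch/3$. For $t_{i-1}<t<t_i$, the point $(t,x(t))$ lies in an open set on which $\nu=i$, so $\dot x=f_i(x)$. Thus the solution follows $f_i$ until $p_i$ vanishes and then passes to the next subsystem. The same description applies to a solution that starts inside the interval. This rule defines a Filippov solution and determines it uniquely. Hence the law is sliding-free.

The equations $p_i(t_i)=0$ give $t_i-t_{i-1}=h\alpha_i(kh,x(kh))+O(h^2)$. Therefore
\[
x((k+1)h)=x(kh)+hA\big(\alpha(kh,x(kh))\big)x(kh)+O(h^2+h\zeta)\|x(kh)\| .
\]
The flow $\phi$ of the relaxed closed loop satisfies the same estimate with $\zeta=0$, and its vector field is globally Lipschitz. Choose a multiple $T'$ of $T$ such that $\|\phi(T';0,z)\|\le\frac12e^{\lambda T'}\|z\|$ for all $z$. The discrete Gronwall inequality gives
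\[
\|x(T')-\phi(T';0,x(0))\|=O(h+\zeta)\|x(0)\| .
\]
For small $h$ and $\zeta$ it follows that $\|x(T')\|\le e^{\lambda T'}\|x(0)\|$. Periodicity and the bound on $\|\dot x\|$ now give \eqref{eq:rate}. In the nonlinear case, $\lambda<0$ ensures by induction that solutions starting close enough to the origin stay in the ball.
\end{proof}

\subsection{Converse Control-Lyapunov Function Theorems}
We can now state the main results.

\begin{thm}[Optimal Rate]\label{thm:rate}
Suppose that system \eqref{eq:sls} satisfies \eqref{eq:R}. For every $\lambda>\lambda^*$ there exist
\begin{enumerate}
\item[i)] smooth periodic relaxed feedbacks of rate $\lambda$ and arbitrarily small depth;
\item[ii)] a rational periodic CLF of rate $\lambda$;
\item[iii)] a sliding-free periodic switching law of rate $\lambda$.
\end{enumerate}
No relaxed feedback, periodic CLF or switching law has a rate less than $\lambda^*$.
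\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:main} with some $\lambda'\in(\lambda^*,\lambda)$. This gives i). Lemmas~\ref{lem:clf} and~\ref{lem:pwm} then give ii) and iii). For the last statement, a periodic CLF of rate $\lambda$ gives a switching law of rate $\lambda$ by Lemma~\ref{lem:clf}. A relaxed feedback of rate $\lambda$ supplies the relaxed trajectories required in part ii) of Lemma~\ref{lem:basic}, and by Lemma~\ref{lem:moll} so does a switching law of rate $\lambda$. Hence $\lambda\ge\lambda^*$.
\end{proof}

\begin{thm}[Converse Theorem]\label{thm:equiv}
Under \eqref{eq:R}, the following are equivalent:
\begin{enumerate}
\item[i)] system \eqref{eq:sls} is stabilizable;
\item[ii)] it has a periodic CLF of negative rate;
\item[iii)] it has a sliding-free periodic switching law of negative rate;
\item[iv)] some switching law makes the origin uniformly exponentially stable for all Filippov solutions.
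\end{enumerate}
Without \eqref{eq:R}, i) does not imply iv). Even with \eqref{eq:R}, the law in iv) cannot in general be chosen static.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:basic}, i) means $\lambda^*<0$. Theorem~\ref{thm:rate} shows that each of ii), iii) and iv) is equivalent to this inequality. The last two statements follow from Examples~\ref{ex:barrier} and~\ref{ex:static}. Condition \eqref{eq:R} is verified for Example~\ref{ex:static} in Section~\ref{sec:app}.
\end{proof}

\subsection{Important Consequences}
The first consequence concerns homogeneous bilinear systems with an arbitrary convex input constraint. Under the rank condition, it replaces the sampled feedback of \cite{G96} by a smooth periodic one.

\begin{cor}[Bilinear Systems]
Let $\mathcal A$ be a convex set of $n\times n$ matrices whose Lie algebra satisfies \eqref{eq:R}. Suppose that every state of $\dot x=A(t)x$ can be driven asymptotically to zero by a locally bounded measurable input $A(t)\in\mathcal A$. Then the origin is globally uniformly exponentially stable under a feedback $A(t,x)\in\mathcal A$ that is periodic in $t$, homogeneous of degree zero in $x$, and smooth for $x\ne0$.
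\end{cor}
\begin{proof}
As in Lemma~\ref{lem:basic}, finitely many inputs of finite duration suffice to send every unit vector to a vector of norm less than $1/2$. By approximation in $L^1$, we may assume that they take finitely many values in $\mathcal A$. Add finitely many elements of $\mathcal A$ that span its linear hull. The resulting SLS is stabilizable and satisfies \eqref{eq:R}. Apply part i) of Theorem~\ref{thm:rate}.
\end{proof}

The second consequence concerns the nonlinear setting of \cite{LZ1}. The equivalence of its first two items is a linearization principle of the kind proved in \cite{G98}.

\begin{cor}[Switched Nonlinear Systems]\label{cor:nl}
Suppose that the fields in \eqref{eq:nl} are differentiable at the origin and that the matrices $A_i=Df_i(0)$ satisfy \eqref{eq:R}. The following are equivalent:
\begin{enumerate}
\item[i)] there are $C,\gamma>0$ such that every sufficiently small $z$ has a signal with $\|x(t;z,\sigma)\|\le Ce^{-\gamma t}\|z\|$ for $t\ge0$;
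\item[ii)] the linearization \eqref{eq:sls} is stabilizable;
\item[iii)] some periodic switching law is sliding-free and has negative rate for all solutions of \eqref{eq:nl} that start sufficiently close to the origin.
\end{enumerate}
\end{cor}
\begin{proof}
Assume i) and fix $T$ with $Ce^{-\gamma T}<1/4$. By Gronwall's inequality, the linear trajectory with the same signal differs from the nonlinear one by $o(\|z\|)$ at time $T$. So the linearization can halve the norm of every small vector, and hence of every vector. This gives ii). Proposition~\ref{prop:main} and Lemma~\ref{lem:pwm} show that ii) implies iii). Finally, the closed-loop signals in iii) satisfy i).
\end{proof}

\section{Application Examples}

\subsection{A System That Needs Both Time and State}\label{sec:app}
We verify \eqref{eq:R} for Example~\ref{ex:static}. Let $a=[1,-1,0]^T/\sqrt2$, $b=[1,1,0]^T/\sqrt2$ and $c=[0,0,1]^T$. Put $J=ac^T-ca^T$, $J'=cb^T-bc^T$ and $S=I-3cc^T$. Then
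\[
A_1-A_2=3\sqrt2\,J,\qquad A_1+A_2=2S+3\sqrt2\,J' .
\]
Direct calculation gives $(\ad J)^2J'=-J'$ and $(\ad J)^3S=-4(\ad J)S$. Applying $(\ad J)^4+4(\ad J)^2$ to $A_1+A_2$ therefore shows that $J'\in\g$. The matrices $J$ and $J'$ generate $\mathfrak{so}(3)$, so \eqref{eq:R} holds.

Both subsystems have trace zero. Every transition matrix thus has determinant one, and no signal that depends on time alone stabilizes all initial states. By Example~\ref{ex:static}, no law that depends on the state alone stabilizes all Filippov solutions. The two foci have eigenvalues of real part $-1/2$, so $\lambda^*\le-1/2$. Theorem~\ref{thm:rate} gives a sliding-free periodic law of any rate $\lambda>-1/2$.

\subsection{A Nonlinear Example}
Theorem~\ref{thm:equiv} depends on linearity, and homogeneity alone does not suffice. In polar coordinates, consider the two subsystems
\[
\dot r=r\cos2\theta,\qquad\dot\theta=\sin2\theta\pm\tfrac12 .
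\]
The fields are globally Lipschitz and homogeneous of degree one, and their angular parts span the tangent line of the circle everywhere. For $\theta(0)\in[0,\pi/2]$, the plus sign gives $\theta\to7\pi/12$ and $\dot r/r\to-\sqrt3/2$. By symmetry, every state can be driven to the origin exponentially.

However, both subsystems have $\dot\theta>0$ at $\theta=\pi/6$ and $\dot\theta<0$ at $\theta=-\pi/6$. The argument of Example~\ref{ex:barrier} shows that every switching law has a Filippov solution with $|\theta(t)|\le\pi/6$ for all $t\ge0$, starting at any given radius. Along it, $\dot r\ge r/2$. These fields are not differentiable at the origin, so Corollary~\ref{cor:nl} does not apply. For the traceless linear system with the same angular motion, the radial equation is $\dot r=-r\cos2\theta$, and the trapped solutions decay.

\section{Conclusion}
For switched linear systems that satisfy the projective rank condition, we proved that stabilizability is equivalent to the existence of a smooth periodic CLF and to sliding-free stabilization by a periodic switching law. Every exponent above the optimal one is achieved. Two examples showed that the time dependence and the rank condition cannot be dropped. In particular, for some stabilizable linear systems, a memoryless law can be called stabilizing only if some Filippov solutions are discarded, as is done in \cite{LZ1}. Two questions remain open: whether the rank condition can be weakened to irreducibility of the matrices, and how long the period must be as $\lambda$ approaches $\lambda^*$.

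\end{document}
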